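# SHIFTED LEAST SQUARES POLYNOMIAL PRECONDITIONERS FOR SPECTRA IN A HALF-PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Micchelli and Paul showed that one conjugate gradient step with a Chebyshev preconditioner of degree $m-1$ is worth $m$ ordinary steps, when convergence is measured by the bound for a single interval. We ask what remains of this when the bound takes the whole eigenvalue distribution into account.

Let $A$ be positive definite of order $n$ with eigenvalues in $[2\eta,1]$, where $\eta\le 1/(100n)$, and put $L=\log(1/\eta)$. Let $k$ be the iteration bound given by the intervals of radius $\eta$ about the eigenvalues, for any tolerance in $[\eta,1/2]$. For $16L\le m\le 1/\eta$ we construct a positive definite preconditioner of degree less than $m$ which lowers this bound to $1+O(Lk/m)$. The construction uses $m$ Lanczos steps and fails with probability at most $2n^{3/2}\eta$.

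At tolerance $\eta$, a reduction of the same order exists for GMRES on Hermitian indefinite matrices, and on nonnormal matrices whose $\eta$-pseudospectrum lies in a half-plane and keeps distance $\eta$ from the origin. The factor $L$ cannot be lowered by more than $O((\log L)^3)$, and the half-plane hypothesis cannot be dropped. All algorithms are analyzed in exact arithmetic.

## 1. Introduction.

Consider a nonsingular system
$$Ax=b \tag{1.1}$$
of order $n$, scaled so that $\|A\|_2\le1$. A Krylov method multiplies the initial residual by $R(A)$, where $R$ is a *residual polynomial*, that is, $R(0)=1$. For a compact set $E$, let $k(E,\varepsilon)$ be the least degree of a residual polynomial with $|R|\le\varepsilon$ on $E$. For a matrix $B$, let $k(B,\varepsilon)$ be the least degree with $\|R(B)\|_2\le\varepsilon$. This number bounds the steps of GMRES for every right-hand side, and those of conjugate gradients (CG) when $B$ is positive definite.

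A polynomial preconditioner $p(A)$ of degree less than $m$ replaces $A$ by $q(A)$, where $q(z)=zp(z)$. Each outer step then costs $m$ matrix products, but needs no more inner products than before. The residual polynomial in $A$ becomes a composition $S\circ q$, so that
$$k(q(E),\varepsilon)\ge k(E,\varepsilon)/m. \tag{1.2}$$
The preconditioner is efficient to the extent that (1.2) can be reversed. It is not evident that this is possible, since a composition of degree $jm$ has only about $j+m$ parameters.

Johnson, Micchelli and Paul [13] treated the case in which $E$ is an interval. There the Chebyshev preconditioner raises the convergence factor exactly to its $m$th power. They cautioned that this comparison does not describe actual performance, and proposed least squares polynomials with a weight at the user's disposal. They also noted that the CG polynomial itself need not give a positive definite preconditioner.

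Adaptive choices were later developed by O'Leary [18], Ashby, Manteuffel and Otto [2], and Fischer and Freund [9]. For nonsymmetric problems, Embree, Loe and Morgan [7], [16] use the GMRES polynomial of a random vector and report large savings. Exact comparisons are available when $E$ is a polynomial preimage of a simpler set [10]. We know of no published result which reverses (1.2), even up to a logarithm, for an arbitrary eigenvalue distribution.

We take for $E$ a very small neighborhood of the spectrum, of radius $\eta$. For symmetric matrices this is a union of intervals, the set in Greenbaum's bound for CG in finite precision [11], [17]. For general matrices it is the pseudospectrum [21]. The number $k(E,\varepsilon)$ reflects clusters, gaps and outliers. Any residual polynomial which attains accuracy $\varepsilon$ for all matrices within distance $\eta$ of $A$ has at least this degree.

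Our preconditioner is the least squares polynomial of [13] with one change. Its residual is normalized at a point $-\sigma$ instead of at zero, and $\sigma$ is the smallest shift for which the residual is negligible. We prove that for spectra in a half-plane this reverses (1.2) up to a factor $O(\log(1/\eta))$.

Preconditioning by an approximation to $(A+\sigma I)^{-1}$ is a familiar idea [8]. It is known to lose only logarithmic factors relative to the condition number bound [15]. What is new here is the comparison with the bound for the entire spectrum, and the proof that this comparison is nearly sharp.

In § 2 we relate iteration counts to Green's functions, and in § 3 we define the preconditioner. Positive definite matrices are treated in § 4, and indefinite and nonnormal matrices in § 5. In § 6 we prove two lower bounds which apply to every choice of polynomial.

## 2. Iteration counts and Green's functions.

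Throughout, $0<\eta\le1/(100n)$ and $L=\log(1/\eta)$. Norms are Euclidean unless marked otherwise. The letters $C,c$ denote positive absolute constants which may change from line to line.

Call a compact set *$d$-thick* if each of its components has diameter at least $d$. We say that $E$ *encloses* $A$ if

a) $E$ contains the spectrum of $A$ and lies in $\{\operatorname{Re}z\ge0,\ \eta\le|z|\le2\}$;

b) $E$ is $\eta$-thick;

c) $\|h(A)\|\le\eta^{-3}\max_E|h|$ for every rational $h$ with no pole in $E$.

There is no restriction on the number of components. The following are the main examples. In each we assume $\|A^{-1}\|\le1/(2\eta)$.

1. If $A$ is positive definite, it is enclosed by
$$E_\eta(A)=\bigcup_i\,[\lambda_i-\eta,\lambda_i+\eta].$$
2. If $A$ is Hermitian and indefinite, then $iE_\eta(A)$ encloses $iA$. Multiplying (1.1) by $i$ changes no iteration count.
3. An arbitrary $A$ is enclosed by its pseudospectrum, the closure of $\{z:\|(zI-A)^{-1}\|>1/\eta\}$, provided this set lies in $\operatorname{Re}z\ge0$. The proviso holds, for instance, if $A+A^*\ge4\eta I$. See the Appendix.

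Let $g_E$ be the Green's function, with pole at infinity, of the unbounded component of the complement of $E$, extended by zero. We use the standard facts in [6], [20]. The Bernstein–Walsh inequality states that
$$|R(z)|\le e^{jg_E(z)}\max_E|R|\qquad(\deg R\le j). \tag{2.1}$$
In particular,
$$g_E(0)\ge \log(1/\varepsilon)/k(E,\varepsilon). \tag{2.2}$$

If $E$ is $d$-thick, then
$$|g_E(z)-g_E(z')|\le C\sqrt{|z-z'|/d}. \tag{2.3}$$
For $z'\in E$ this is the classical estimate for a continuum, applied to the component containing $z'$. The general case follows from it. Indeed $g_E(z+t)-C\sqrt{|t|/d}$ is subharmonic in $z$, nonpositive on $E$ and of logarithmic growth, and so is at most $g_E(z)$.

We need a converse to (2.1) in which the loss is only polynomial. Related bounds appear in [1], [5]. The proof below is the usual $\bar\partial$ construction.

**LEMMA 1.** *Let $E\subset\{|z|\le2\}$ be $d$-thick, $|\zeta|\le2$, $j\ge1$ and $0<r\le d/j^2$. There is a polynomial $f$ of degree at most $j$ with $f(\zeta)=1$ and*
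$$|f(z)|\le Cr^{-2}e^{-(j-1)g_E(\zeta)}\quad\text{whenever }\operatorname{dist}(z,E)\le r.$$

*Proof.* If $\operatorname{dist}(\zeta,E)\le3r$, then $jg_E(\zeta)\le C$ by (2.3), and $f=1$ will do.

Otherwise put $\phi=2(j-1)g_E$. By (2.3), $\phi$ varies by at most $C$ over any distance $2r$. Let $\chi$ be smooth, supported in $|z-\zeta|<r$, and equal to one on $|z-\zeta|\le r/2$, with $|\bar\partial\chi|\le C/r$. Put $\psi=\bar\partial\chi/(z-\zeta)$. Since $\phi$ is subharmonic, Hörmander's theorem [12, Thm. 4.4.2] gives $u$ with $\bar\partial u=\psi$ and
$$\int\frac{|u|^2e^{-\phi}}{(1+|z|^2)^2}\le\int|\psi|^2e^{-\phi}\le Cr^{-2}e^{-\phi(\zeta)}. \tag{2.4}$$

The function $f=\chi-(z-\zeta)u$ is entire, and $f(\zeta)=1$. Near infinity $u$ is analytic, and finiteness of (2.4) forces $u=O(|z|^{j-1})$. Hence $f$ is a polynomial of degree at most $j$.

If $\operatorname{dist}(z,E)\le r$, the disc of radius $r$ about $z$ misses the support of $\chi$, and $\phi\le C$ on it. The mean value inequality and (2.4) give $|u(z)|^2\le Cr^{-4}e^{-\phi(\zeta)}$, which proves the lemma. ∎

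## 3. The inner iteration.

Let $\|\cdot\|_*$ be a quadratic seminorm on polynomials such that
$$\eta\,\|f(A)\|\le\|f\|_*\le\|f(A)\|\quad\text{for all }f. \tag{3.1}$$
It plays the part of the weight function in [13]. The choice $\|f\|_*=n^{-1/2}\|f(A)\|_F$ satisfies (3.1) for every matrix. The inexpensive choice is
$$\|f\|_*=\|f(A)v\|, \tag{3.2}$$
with $v$ uniformly distributed on the real unit sphere. If $A$ has a basis of eigenvectors with condition number $\kappa_V$, then (3.2) satisfies (3.1) except with probability at most $2n^{3/2}\kappa_V\eta$; see the Appendix. For Hermitian matrices $\kappa_V=1$.

**SHIFTED LEAST SQUARES ALGORITHM.** *Let $16L\le m\le1/\eta$.*

a) *Let $\sigma$ run through $2,1,\frac12,\dots$, ending with the first value not exceeding $\eta^2$. For each $\sigma$, let $f_\sigma$ minimize $\|f\|_*$ subject to $\deg f\le m$ and $f(-\sigma)=1$.*

b) *Select the smallest of these $\sigma$ for which $\|f_\sigma\|_*\le\eta^{11}$.*

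c) *Return*
$$p(z)=\frac{1-f_\sigma(z)}{z+\sigma}. \tag{3.3}$$

The value $\sigma=2$ always passes the test, because $\|(-z/2)^m\|_*\le2^{-m}\le\eta^{11}$. Thus $p$ is well defined, it is a polynomial of degree less than $m$, and $\eta^2/2<\sigma\le2$. For real symmetric $A$ we use one of the two seminorms above and take $f_\sigma$ real. The exponents have not been optimized.

With (3.2), $f_\sigma$ is the minimum residual polynomial for $A+\sigma I$ and $v$. Krylov spaces are invariant under shifts, so one run of $m$ Lanczos or Arnoldi steps supplies every $f_\sigma$.

From now on we write
$$w(z)=\frac z{z+\sigma},\qquad B=Ap(A)=w(A)\bigl(I-f_\sigma(A)\bigr).$$

**LEMMA 2.** *Suppose that (3.1) holds and that $E$ encloses $A$. Then $\|f_\sigma(A)\|\le\eta^{10}$ and $\|B-w(A)\|\le\eta^7$. Moreover, either $\sigma\le\eta^2$ or*
$$g_E(-\sigma/2)\le CL/m. \tag{3.4}$$

*Proof.* The first bound follows from (3.1). Since $|w|\le1$ in the right half-plane, $\|w(A)\|\le\eta^{-3}$, and the second follows.

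If $\sigma>\eta^2$, the shift $\sigma/2$ was tested and rejected. Compare $f_{\sigma/2}$ with the polynomial of Lemma 1 for $\zeta=-\sigma/2$, $j=m$ and $r=\eta^3$. This gives
$$\eta^{11}<\eta^{-3}\cdot C\eta^{-6}e^{-(m-1)g_E(-\sigma/2)},$$
which implies (3.4). ∎

The algorithm never uses $E$, so Lemma 2 holds simultaneously for every enclosing set.

## 4. Positive definite matrices.

The following theorem extends the comparison of [13, § 4] from one interval to an arbitrary spectrum. Its conclusion also allows small intervals about the preconditioned eigenvalues, so both sides are bounds of the same kind.

**THEOREM 1.** *Let $A$ be real symmetric with eigenvalues in $[2\eta,1]$, let (3.1) hold, and let $16L\le m\le1/\eta$. Then $p(A)$ is positive definite, and for every $\varepsilon\in[\eta,\frac12]$*
$$k(B,\varepsilon)\le k\bigl(E_{\eta^4}(B),\varepsilon\bigr)\le1+\frac{CL}{m}\,k\bigl(E_\eta(A),\varepsilon\bigr). \tag{4.1}$$

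*Proof.* At each eigenvalue $|f_\sigma(\lambda)|<1$, so $p(\lambda)>0$.

Put $E=E_\eta(A)$. On $E$ we have $w'\ge\sigma/16\ge3\eta^3$. The eigenvalues of $B$ lie within $\eta^7$ of the numbers $w(\lambda)$, so $E_{\eta^4}(B)\subset w(E)$. It therefore suffices to bound $k(w(E),\varepsilon)$. If $\sigma\le\eta^2$, then $|1-w|\le\eta$ on $E$ and one step suffices. We may thus assume (3.4).

Let $k=k(E,\varepsilon)$, and let $R(x)=\prod_{i=1}^k(1-x/\tau_i)$ satisfy $|R|\le\varepsilon$ on $E$. Replacing $\tau_i$ by $|\tau_i|$ does not increase $|R|$ on the positive axis, so we take $\tau_i>0$. Applying (2.1) at $-\sigma/2$ gives
$$\sum_i\log\Bigl(1+\frac\sigma{2\tau_i}\Bigr)+\log\frac1\varepsilon\le U,\qquad U=k\,g_E(-\sigma/2). \tag{4.2}$$
A zero $\tau_i\le2\sigma$ contributes at least $\log\frac54$ to the sum. A zero $\tau_i>2\sigma$ contributes at least $4\sigma/(9\tau_i)$. Hence
$$\#\{i:\tau_i\le2\sigma\}\le5U,\qquad\sum_{\tau_i>2\sigma}\frac\sigma{\tau_i}\le\frac94U. \tag{4.3}$$

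We keep the small zeros and replace the others by a single multiple zero. With $j=\lceil9U\rceil$, put
$$S(y)=(1-y)^j\prod_{\tau_i\le2\sigma}\Bigl(1-\frac y{w(\tau_i)}\Bigr).$$
This is a residual polynomial of degree at most $14U+1$. Note that
$$1-w(x)=\frac1{1+x/\sigma},\qquad1-\frac{w(x)}{w(\tau)}=\frac{1-x/\tau}{1+x/\sigma}.$$

Let $x\in E$ with $x\le\sigma$. By (4.3) and the inequality $e^{-2t}\le1-t$ on $[0,\frac12]$,
$$(1-w(x))^j\le e^{-jx/(2\sigma)}\le\prod_{\tau_i>2\sigma}e^{-2x/\tau_i}\le\prod_{\tau_i>2\sigma}(1-x/\tau_i).$$
Therefore $|S(w(x))|\le|R(x)|\le\varepsilon$.

Now let $x>\sigma$. Then $\frac12<w(x)<1$, and so
$$|1-w(x)/w(\tau)|\le1+\sigma/\tau\le(1+\sigma/(2\tau))^2.$$
By (4.2), $|S(w(x))|\le2^{-j}e^{2U}\varepsilon^2\le\varepsilon$.

Thus $k(w(E),\varepsilon)\le14U+1$, and $U\le CLk/m$ by (3.4). ∎

Combining (4.1) with (1.2) shows that (3.3) is nearly best among all polynomial preconditioners, including those designed with full knowledge of the spectrum.

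**COROLLARY 1.** *Under the hypotheses of Theorem 1, every polynomial $q$ with $q(0)=0$ and $\deg q\le m$ satisfies*
$$k(B,\varepsilon)\le1+CL\,k\bigl(q(E_\eta(A)),\varepsilon\bigr).$$

## 5. Spectra in a half-plane.

For complex spectra the zeros of $R$ cannot be moved as in § 4. We use instead the following inequality. It says that the convergence rate for $A$ is at most a constant times the product of the inner and outer rates, whatever the shift.

**LEMMA 3.** *Let $E\subset\{\operatorname{Re}z\ge0\}\setminus\{0\}$ be $d$-thick for some $d>0$. For every $\sigma>0$,*
$$g_E(0)\le52\,g_E(-\sigma/2)\,g_{w(E)}(0). \tag{5.1}$$

*Proof.* We first show that
$$\max_{|z|\le a}g_E(z)\le3g_E(-a)\qquad(a>0). \tag{5.2}$$
If $|z|\le a$ and $\operatorname{Re}t\ge0$, then $|z-t|\le|-a+i\operatorname{Im}z-t|$. Up to an additive constant, $g_E(z)$ is the integral of $\log|z-t|$ against the equilibrium measure of $E$. Hence $g_E(z)\le g_E(-a+i\operatorname{Im}z)$. Harnack's inequality in the left half-plane bounds the last value by $3g_E(-a)$, which proves (5.2).

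Let $\Omega$ be the component of the complement of $E$, on the Riemann sphere, which contains the open left half-plane. It contains $0$ and $\infty$. Let $H$ be its Green's function with pole at $0$. By symmetry and conformal invariance of Green's functions,
$$H(-\sigma)=g_{w(E)}(0),\qquad H(z)=g_{1/E}(1/z).$$
The set $1/E$ also lies in the right half-plane, so (5.2) gives
$$H(z)\le3H(-\sigma)\qquad(|z|=\sigma). \tag{5.3}$$

Let $D$ be the component of $\{|z|<2\sigma\}\setminus E$ containing $0$. Let $\omega$ be its harmonic measure at $0$, and let $\omega_0$ be the mass of $\omega$ on the circle $|t|=2\sigma$. The Green's function of $D$ with pole at $0$, extended by zero, is
$$\int\log|z-t|\,d\omega(t)-\log|z|,$$
and it is at most $H$. Its mean over $|z|=\sigma$ equals $\int\log^+(|t|/\sigma)\,d\omega(t)$, which is at least $\omega_0\log2$. By (5.3),
$$\omega_0\le3H(-\sigma)/\log2.$$

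Finally, $g_E$ is harmonic in $D$ and vanishes on $E$. By (5.2) and Harnack's inequality,
$$g_E(0)=\int g_E\,d\omega\le3\omega_0\,g_E(-2\sigma)\le12\,\omega_0\,g_E(-\sigma/2).$$
Since $36/\log2<52$, the lemma follows. ∎

**THEOREM 2.** *Let $E$ enclose $A$, let (3.1) hold, and let $16L\le m\le1/\eta$. For every $\varepsilon\in[\eta,\frac12]$,*
$$k(B,\varepsilon)\le5+\frac{CL}m\cdot\frac L{\log(1/\varepsilon)}\,k(E,\varepsilon). \tag{5.4}$$
*In particular, $k(B,\eta)\le5+CL\,k(E,\eta)/m$.*

*Proof.* Let $W$ be the closed $\eta^6$-neighborhood of $w(E)$. The matrix $\Delta=B-w(A)$ commutes with $A$. For any polynomial $S$, Taylor's formula, the enclosure property c), Cauchy's estimates and Lemma 2 give
$$\|S(B)\|\le\sum_{l\ge0}\frac{\|S^{(l)}(w(A))\|}{l!}\|\Delta\|^l\le\eta^{-3}\max_W|S|\sum_{l\ge0}\eta^l\le2\eta^{-3}\max_W|S|. \tag{5.5}$$
If $\sigma\le\eta^2$, then $|1-y|\le2\eta$ on $W$. The choice $S(y)=(1-y)^5$ then gives $\|S(B)\|\le64\eta^2\le\varepsilon$.

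Otherwise (5.1), (3.4) and (2.2) give
$$\gamma:=g_{w(E)}(0)\ge\frac{c\,m\log(1/\varepsilon)}{L\,k(E,\varepsilon)}.$$
On $E$ we have $|w(z)-w(z')|\ge\sigma|z-z'|/16$. Hence $w(E)$ is an $\eta^4$-thick subset of the closed unit disc. For $j\le n$, Lemma 1 applies to it with $\zeta=0$ and $r=\eta^6$. By (5.5), the resulting residual polynomial satisfies
$$\|S(B)\|\le C\eta^{-15}e^{-(j-1)\gamma}.$$
The right side is at most $\eta$ for $j=1+\lceil CL/\gamma\rceil$. This proves (5.4) if that $j$ is at most $n$. If it exceeds $n$, then (5.4) holds because $B$ is nonsingular and so $k(B,\varepsilon)\le n$. ∎

For GMRES the theorem saves arithmetic as well as inner products, since $k$ unrestarted steps require on the order of $k^2$ vector operations and $k$ stored vectors.

**COROLLARY 2.** *Let $E$ enclose $A$, let $k=k(E,\eta)$, and suppose that the seminorm (3.2) satisfies (3.1). Then (1.1) can be solved to relative residual $\eta$, without knowledge of $E$ or $k$, using $O(L(k+L))$ matrix products and vector operations and $O(\sqrt{L(k+L)})$ stored vectors. The remaining work involves only matrices of order $O(\sqrt{L(k+L)})$.*

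*Proof.* Start with $m=\lceil16L\rceil$. Compute $p$, take at most $m$ GMRES steps for $By=b$, and put $x=p(A)y$. If the residual is too large, double $m$ and repeat.

A trial succeeds once $m\ge n$, so $m$ never exceeds $1/\eta$. By Theorem 2 it also succeeds once $m\ge5+CLk/m$. The last value of $m$ is therefore $O(\sqrt{L(k+L)})$. A trial costs $O(m^2)$ matrix products and vector operations and stores $O(m)$ vectors, and these costs sum geometrically. ∎

## 6. Limits of polynomial preconditioning.

Both lower bounds rest on the small number of parameters in a composition $S\circ q$. We use four known results.

**(T1)** (Beurling [3].) Let $F$ be a polynomial with $F(0)=1$, and let $Y=\{x\in(0,s):|F(x)|\le\frac23\}$. Then
$$\exp\Bigl(\frac12\int_Y\frac{dx}x\Bigr)\le C\log\Bigl(\frac32\max_{|z|=s}|F|\Bigr).$$

**(T2)** (Cartan's estimate [14, Chap. I].) Let $h$ be analytic with $h(z_0)\ne0$ and $|h|\le e^Q|h(z_0)|$ on $|z-z_0|\le6s$, and let $0<\beta\le\frac12$. Then $|h|\ge\beta^{CQ}|h(z_0)|$ on $|z-z_0|\le s$, outside discs whose radii sum to at most $4\beta s$.

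**(T3)** (Warren [23], Pollack and Roy [19].) A list of $M$ real polynomials of degree at most $D$ in $l$ variables takes at most $(CDM)^l$ sign patterns.

**(T4)** (Blumer et al. [4].) Suppose a semialgebraic family of sets cuts at most $\Pi$ different subsets from any $2K$ points, where $K\ge16$. Draw $K$ points independently from a probability measure $\nu$. The probability that they all lie in some member of measure at most $\frac12$ is at most $2\Pi\,2^{-K/4}$.

The first theorem shows that the factor $L$ in (4.1) is needed, apart from a power of $\log L$, over a wide range of degrees.

**THEOREM 3.** *Let $\eta$ be sufficiently small and $L\le m\le\eta^{-1/8}$. There is a diagonal matrix $A$ of order at most $1/(100\eta)$, with eigenvalues in $[2\eta,1]$, such that*
$$k(q(A),\tfrac12)\ge\frac{cL}{\log L}\quad\text{and}\quad k(q(A),\tfrac12)\ge\frac{cL}{(\log L)^3}\cdot\frac{k(E_\eta(A),\eta)}m$$
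*for every real polynomial $q$ with $q(0)=0$ and $\deg q\le m$.*

*Proof.* Let $\theta$ be a small absolute constant, to be fixed below. Put
$$K=\Bigl\lfloor\frac L{100\log L}\Bigr\rfloor,\qquad\ell=\Bigl\lfloor\frac{\theta K}{\log K}\Bigr\rfloor,\qquad s=(\ell/m)^2.$$
For small $\eta$ we have $\ell\ge\log K$, $\eta^{1/4}\le s\le\frac14$ and $K^{42K}\le\eta^{-1/2}$.

Let $\nu$ be the probability measure proportional to $dx/x$ on $I=[sK^{-21},s/K]$. The eigenvalues of $A$ are $K$ points $x_i\in I$, chosen below, together with $6(mK)^2+1$ equally spaced points from $s$ to $1$.

*The count without preconditioning.* Let $t=\lceil4/\sqrt s\rceil$ and $\varphi(x)=(1-T_t(1-x))/(t^2x)$, where $T_t$ is the Chebyshev polynomial. Then $\varphi(0)=1$, and $0\le\varphi\le\min(1,s/(8x))$ on $[0,2]$. Put
$$R(x)=\varphi(x)^{2K+\lceil2L\rceil}\prod_{i=1}^K(1-x/x_i)^2.$$
On $[s/2,2]$ we have $|R|\le K^{42K}4^{-2L}\le\eta$. Within distance $\eta$ of a point $x_i$ we have $|R|\le\eta^2s^{-2}K^{42K}\le\eta$. Hence, for any choice of the $x_i$,
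$$k(E_\eta(A),\eta)\le CL/\sqrt s=CLm/\ell. \tag{6.1}$$

*A composition is small on little of $I$.* Suppose that $S$ is a residual polynomial of degree $j\le\theta K$, and that $F=S\circ q$ satisfies $|F|\le\frac12$ on the spectrum. We may take $S$ real.

Markov's inequality and the spacing of the grid give $|F|\le\frac23$ on $[s,1]$. By (2.1) and (2.3), $|F|\le e^{C\ell K}$ on $|z|=s$. By (T1), the set $Y_0=\{x\in I:|F(x)|\le\frac23\}$ satisfies
$$\nu(Y_0)\le\frac{4\log K+C}{20\log K}\le\frac14. \tag{6.2}$$

*On $I$, the polynomial $q$ has effective degree $O(\ell)$.* We have $|S|\le\frac23$ on the interval $q([s,1])$, so this interval omits zero. After rescaling $q$ and $S$ it has the form $[y_0,1]$ with $y_0>0$. Applying (2.1) and (2.3) to $S$ gives $q(s)\ge y_0\ge cK^{-2}$. Applying them to $q$ gives $|q|\le e^{C\ell}$ on $|z|\le7s$.

Given a real $y$, let $h=q-y$, and choose $z_0\in\{0,s\}$ to maximize $|h(z_0)|$. Then $|h(z_0)|\ge\max(|y|,cK^{-2})$, so (T2) applies with $Q=C\ell$. Taking $\beta=K^{-24}$, we find an absolute constant $C_1$ such that, with $\xi=K^{-C_1\ell}$,
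$$\nu\{x\in I:|q(x)-y|\le\xi\}\le K^{-3}\quad\text{for all real }y. \tag{6.3}$$
By Cauchy's estimates, there is an absolute integer $C_2$ such that the Taylor polynomial $\tilde q$ of $q$ at zero, of degree $C_2\ell$, satisfies $|q-\tilde q|\le\xi/2$ on $I$.

The set $Z=\{y\in\mathbb R:|S(y)|\le\frac23\}$ consists of at most $j$ intervals. Let $Z'$ be its closed $\xi/2$-neighborhood, and put
$$Y=\{x\in I:\tilde q(x)\in Z'\}. \tag{6.4}$$
Then $Y$ contains every $x_i$. If $x\in Y\setminus Y_0$, then $q(x)$ lies within $\xi$ of an endpoint of $Z$. By (6.2) and (6.3),
$$\nu(Y)\le\tfrac14+2jK^{-3}\le\tfrac12.$$

*Choice of the points.* Consider all sets of the form (6.4) with $\deg\tilde q\le C_2\ell$ and with $Z'$ a union of at most $\theta K$ intervals. Fix $2K$ points. By (T3), the values of $\tilde q$ at these points can be ordered, with ties, in at most $(CK^2)^{C_2\ell}$ ways. For each ordering, $Z'$ selects at most $\theta K$ runs of consecutive values, which can be done in at most $(C/\theta)^{2\theta K}$ ways.

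If $\theta$ is small enough, the product of these counts is at most $2^{K/8}$. By (T4), the $x_i$ can then be chosen so that no set of this family with measure at most $\frac12$ contains them all.

For this choice no such $S$ exists, and so $k(q(A),\frac12)>\theta K$ for every $q$. This is the first assertion. The second follows from (6.1), since $K\ell/L\ge cL/(\log L)^3$. ∎

Taking $m=\lceil L\rceil$ shows why a neighborhood of the spectrum is needed in Theorem 1. Compared with $k(A,\varepsilon)$ itself, the best real preconditioner of degree less than $m$ may gain only a factor $O((\log m)^3)$.

When the spectrum surrounds the origin, the loss can be a power of $m$.

**THEOREM 4.** *Let $\eta$ be sufficiently small and $1\le m\le\eta^{-1/13}$. There is a unitary matrix $A$ of order at most $1/(100\eta)$, with $\eta$-pseudospectrum $E$, such that*
$$k(q(A),\tfrac12)\ge\frac{c\,\eta^{-1/6}}{\sqrt{mL}}\quad\text{and}\quad k(q(A),\tfrac12)\ge\frac{c\,k(E,\eta)}{L^{3/2}\sqrt m}$$
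*for every complex polynomial $q$ with $q(0)=0$ and $\deg q\le m$.*

*Proof.* Let $N=\lfloor\eta^{-1/6}\rfloor$. Divide the unit circle into $4N$ equal closed arcs, in consecutive groups of four. In each group, declare either the first or the third arc a *gap*, by independent fair choices. Let $\Gamma$ be the union of the other arcs. It is $1/N$-thick.

Place $C_3N^4$ equally spaced nodes inside every arc, and let $A$ be diagonal with the nodes in $\Gamma$ as entries. Suppose $\deg F\le N^2$. By (2.1), (2.3) and Cauchy's estimate, $\max|F'|\le CN^5\max|F|$ on each arc. For a large absolute integer $C_3$, therefore, $|F|\le\frac12$ at the nodes of an arc implies $|F|\le\frac23$ on that arc.

Write $g=g_\Gamma$ and $G=\max_{|z|=1}g$. We claim that
$$g(0)\ge c/N,\qquad G\le C/N. \tag{6.5}$$
The maximum principle gives $\log^+|z|\le g(z)\le G+\log^+|z|$. The lower bound and Harnack's inequality give $g\ge c/N$ on the middle half of every gap. Averaging over the circle proves the first claim.

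For the second, let $g(z_0)=G$ with $|z_0|=1$. The disc of radius $4/N$ about $z_0$ contains a whole arc of $\Gamma$, whose harmonic measure from $z_0$ within that disc is at least $c$. Hence $G\le(1-c)(G+4/N)$, and (6.5) follows.

Lemma 1, applied to $\Gamma$ with $\zeta=0$, $r=\eta$ and degree $\lceil CNL\rceil$, now gives
$$k(E,\eta)\le CNL. \tag{6.6}$$

Put $j=\lfloor\theta N/\sqrt{mL}\rfloor$, with $\theta$ a small absolute constant. For small $\eta$ we have $m\le j$ and $mj\le N^2$. Let $F=S\circ q$, where $S$ is a residual polynomial of degree at most $j$. Call an arc *active* if $|F|>\frac12$ at one of its nodes.

Suppose $\|F(A)\|\le\frac12$. Then every active arc is a gap. The function $\log^+(\frac32|F|)$ vanishes on inactive arcs, and by (2.1) and (6.5) it is at most $Cmj/N$ on the circle. Its mean over the circle is at least its value $\log\frac32$ at zero. The number of active arcs is therefore at least
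$$a=cN^2/(mj)\ge cjL/\theta^2.$$

On the other hand, the set of active arcs is determined by the signs of $|S(q(z))|^2-\frac14$ at the nodes. These are polynomials of degree at most $2j+2$ in at most $4j$ real parameters. By (T3) there are at most $e^{CjL}$ possible active sets, and this list does not depend on the gaps.

A fixed set of at least $a$ arcs consists of gaps with probability at most $2^{-a}$. For small $\theta$ we have $e^{CjL}2^{-a}<1$. Hence some choice of gaps gives $k(q(A),\frac12)>j$ for every $q$. With (6.6), this proves the theorem. ∎

## 7. Summary.

We collect the conclusions, under the hypotheses stated above and with $k$ the iteration bound for an $\eta$-neighborhood of the spectrum.

i) For positive definite $A$, the polynomial (3.3) is a positive definite preconditioner. With high probability it is obtained from $m$ Lanczos steps. The only spectral information needed is the scaling and a crude lower bound, which enters through its logarithm.

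ii) It lowers the iteration bound to $1+O(Lk/m)$ for every eigenvalue distribution. It is therefore within a factor $O(L)$ of the best polynomial of its degree for that neighborhood.

iii) At tolerance $\eta$ the same holds for GMRES when the spectrum is enclosed in a half-plane. If the random vector satisfies (3.1), the system is solved with $O(L(k+L))$ matrix products and vector operations.

iv) No real polynomial can replace $L$ by less than $cL/(\log L)^3$ for all positive definite matrices. For unitary matrices the best gain may be only $O(L^{3/2}\sqrt m)$.

We have not closed the gap of $(\log L)^3$, and we have not analyzed rounding errors in forming or applying $p$.

## Appendix.

*The pseudospectrum.* Let $E$ be as in example 3 of § 2. The bounds $\eta\le|z|\le2$ follow from those on $\|A\|$ and $\|A^{-1}\|$. Each component contains an eigenvalue [21], and hence a disc of radius $\eta$.

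To verify c), take the union of those closed squares of a grid of side $\eta/4$ which meet $\{z:\|(zI-A)^{-1}\|\ge2/\eta\}$. This union lies in $E$ and contains the spectrum in its interior. On its boundary the resolvent has norm at most $2/\eta$. There are at most $64\pi/\eta^2$ squares, so the boundary has length at most $64\pi/\eta$. Cauchy's formula gives
$$\|h(A)\|\le64\eta^{-2}\max_E|h|\le\eta^{-3}\max_E|h|.$$

*The random vector.* The argument is of the kind used in [22]. Let $y_i$ be unit left eigenvectors of $A$. Then
$$|f(\lambda_i)|\,|y_i^*v|\le\|f(A)v\|,\qquad\|f(A)\|\le\kappa_V\max_i|f(\lambda_i)|.$$
Thus (3.1) holds for all $f$ as soon as $|y_i^*v|\ge\kappa_V\eta$ for every $i$.

A coordinate of $v$ has modulus below $t$ with probability at most $t\sqrt n$. Either the real or the imaginary part of $y_i$ has norm at least $2^{-1/2}$. The probability of failure is therefore at most $n\sqrt{2n}\,\kappa_V\eta\le 2n^{3/2}\kappa_V\eta$.
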